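\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathbb A}
\newcommand{\B}{\mathbb B}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Hh}{\mathcal H}
\newcommand{\Pc}{\mathcal P}
\newcommand{\Zc}{\mathcal Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\title{\Large\bf Price-impact martingale optimal transport:\\
duality for measurable claims and sharp dual attainment}
\author{Claude}
\date{Autonomous unpublished manuscript}

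\begin{document}
\maketitle

\begin{abstract}
Price-impact martingale optimal transport expresses the model-independent superhedging price under quadratic impact as a penalized transport problem. Bayraktar, Deng, Huang and Norgilas proved this duality for upper semicontinuous claims of linear growth, and obtained optimal hedges for continuous claims and compactly supported marginals. First, we prove the duality for every Borel claim dominated by an integrable static position. The marginals need only first moments, the hedges are Borel and hold on every path, and the impact may be nonlinear, transient or cross-asset. Second, under quadratic impact and no arbitrage, we show that every Borel claim of linear growth has an optimal integrable hedge when the marginals have moments of order $3/2$. Both results hold for any number of assets and dates. Finally, we show that the exponent $3/2$ cannot be lowered.
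\end{abstract}

\section{Introduction}

Martingale optimal transport (MOT) goes back to Beiglb\"ock, Henry-Labord\`ere and Penkner~\cite{BHP} and Galichon, Henry-Labord\`ere and Touzi~\cite{GHT}. It bounds the price of a claim by its largest expected payoff over the martingale laws that reproduce the quoted call prices. For upper semicontinuous claims of linear growth, this bound is the semi-static superhedging price~\cite{BHP}. In classical transport more is true: Kellerer~\cite{Kel} proved duality and dual attainment for measurable payoffs. Both statements fail in MOT if the hedge has to work on every path. For instance, if $X_0$ and $X_1$ are uniform on $[0,1]$, the claim $\one_{\{X_0\neq X_1\}}$ has MOT value $0$ and superhedging price $1$; see Beiglb\"ock, Nutz and Touzi~\cite[Example~8.1]{BNT}. The known remedies change the problem. They use quasi-sure hedges and generalized integrals~\cite{BNT,NST,DeM} or a generalized duality formula~\cite{FHK}. For several assets and dates, Che, Lim and Sun~\cite{CLS} construct dual optimizers for semicontinuous claims and irreducible marginals, in a class that does not require integrability.

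Dualities with trading costs were proved by Dolinsky and Soner~\cite{DS}, Bank, Dolinsky and G\"okay~\cite{BDG} and Cheridito, Kupper and Tangpi~\cite{CKT}, again for semicontinuous claims. Bayraktar, Deng, Huang and Norgilas~\cite{BDHN} recently introduced price-impact MOT (PIMOT), in which the dynamic part of the hedge pays a quadratic cost on each order. Their main theorem \cite[Theorem~2.2]{BDHN} identifies the superhedging price of an upper semicontinuous claim $\Phi$ of linear growth with
\begin{equation}\label{eq:intro}
 \sup_{\Q\in\Pi(\mu)}\bigl\{\E_\Q[\Phi]-I(\Q)\bigr\}.
\end{equation}
Here $\Pi(\mu)$ is the set of calibrated laws and $I(\Q)$ is the best expected net trading gain under $\Q$. They obtain an optimal hedge when $\Phi$ is continuous and the marginals have compact support \cite[Proposition~2.6]{BDHN}. For one asset and one period, PIMOT is a weak transport problem. With second moments, attainment for semicontinuous claims then follows from the work of Beiglb\"ock, Pammer, Riess and Schrott \cite[Theorem~1.2]{BPRS}, and the sequel~\cite{BDHN2} constructs optimal hedges under Spence--Mirrlees conditions.

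In this paper we show that price impact restores the full strength of Kellerer's theory. Theorem~\ref{thm:main}, the first main result, removes semicontinuity from the PIMOT duality and adds no assumption on the marginals. Formula~\eqref{eq:intro} holds for every Borel, and even every upper semianalytic, claim dominated by an integrable static position. This covers digital and barrier payoffs from both the seller's and the buyer's side. The quadratic cost can also be replaced by a general convex cost satisfying a mild superlinearity condition.

The second result concerns optimal hedges. Suppose that the impact is quadratic, that the marginals increase in convex order and have moments of order $p$, and that the claim is dominated by a static position in $L^r$. Theorem~\ref{thm:attain} gives an optimal hedge with integrable static payoffs whenever
\[
 \frac1p+\frac1{2r}\leq1 .
\]
For claims of linear growth one takes $p=r=3/2$. No irreducibility is needed.

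Finally, Theorem~\ref{thm:sharp} shows that this range of exponents is exact, already for one asset, one period and continuous claims. Without convex order, moments of any order below $2$ are insufficient even for the zero claim.

\textbf{Organization of the paper.} Section~\ref{sec:main} sets up the market and states the duality and attainment theorems. Section~\ref{sec:one} states the sharpness of the moment conditions. All proofs are in Section~\ref{sec:proofs}.

\subsection{Notation}

We write $\Pc_p(A)$ for the Borel probability measures on $A$ with finite $p$-th moment, $\leq_{\rm c}$ for the convex order, and $|\cdot|$ for the Euclidean norm. A subset of a Euclidean space is \emph{analytic} if it is the projection of a Borel set. A function $f$ is \emph{upper semianalytic} if every set $\{f>s\}$ is analytic. Borel functions are upper semianalytic, and upper semianalytic functions are universally measurable. A function $u$ on $\R$ is \emph{$\lambda$-convex} if $u(k)-\lambda k^2/2$ is convex. The letter $c$ denotes finite constants that may change from line to line.

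\section{Model and Duality}\label{sec:main}

\subsection{The market}

We use the market of~\cite{BDHN}, with a more general cost. Fix $N,d\geq1$, and let $E=\R^d$ and $\Omega=E^{N+1}$. The canonical process $X=(X_i^a)$, $0\leq i\leq N$, $1\leq a\leq d$, generates the filtration $(\Fc_i)$. We put $\Delta X=(X_{i+1}-X_i)_{i<N}\in E^N$ and abbreviate a pair $(i,a)$ by $\alpha$. Call prices determine marginals $\mu_\alpha\in\Pc_1(\R)$, and $\Pi(\mu)$ is the set of laws on $\Omega$ with these marginals.

A \emph{static position} is a family $\varphi=(\varphi_\alpha)$ of Borel functions $\varphi_\alpha:\R\to(-\infty,\infty]$ with $\varphi_\alpha\in L^1(\mu_\alpha)$. Its payoff and its cost are
\[
 \varphi^\oplus(x)=\sum_\alpha\varphi_\alpha(x_\alpha),
 \qquad
 \mu(\varphi)=\sum_\alpha\int\varphi_\alpha\,d\mu_\alpha .
\]
An \emph{envelope} is a static position with values in $[0,\infty)$.

A map $H=(H_i)_{i<N}:\Omega\to E^N$ is \emph{adapted} if $H_i$ depends only on $x_0,\ldots,x_i$. A \emph{strategy} is a Borel adapted map. For $R\in(0,\infty]$, let $\Hh_R$ be the set of strategies with $|H_i^a|\leq R$ for all $i,a$. The net trading gain is
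\[
 G(H)=\langle H,\Delta X\rangle-C(H).
\]
Throughout, the cost $C:E^N\to[0,\infty)$ is convex, $C(0)=0$, and
\begin{equation}\label{eq:cost}
 \lim_{|h|\to\infty}\frac{C(h)-2C(h/2)}{|h|}=\infty .
\end{equation}
In particular $C$ is superlinear, so its convex conjugate $C^*$ is finite. The cost in~\cite{BDHN} is
\[
 C_\kappa(h)=\frac12\sum_{i=0}^N\sum_{a=1}^d\kappa_i^a(h_i^a-h_{i-1}^a)^2,
 \qquad h_{-1}=h_N=0,\quad\kappa_i^a>0 .
\]
Condition~\eqref{eq:cost} holds for every convex function that is positive off the origin and homogeneous of degree greater than one. It persists when a nonnegative convex cost vanishing at the origin is added. It therefore covers power-law temporary impact and linear transient or cross impact with a positive definite kernel, with or without proportional fees.

\subsection{Superhedging and the primal problem}

A static position $\varphi$ and a strategy $H$ form a \emph{superhedge} of $\Phi$ if $\varphi^\oplus+G(H)\geq\Phi$ at every point of $\Omega$. For $R\in(0,\infty]$, set
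\begin{align*}
 D_R(\Phi)&=\inf\{\mu(\varphi):(\varphi,H)\text{ is a superhedge of }\Phi,\ H\in\Hh_R\},\\
 I_R(\Q)&=\sup\{\E_\Q[G(H)]:H\in\Hh_R\text{ is bounded}\},\\
 P_R(\Phi)&=\sup\{\E_\Q[\Phi]-I_R(\Q):\Q\in\Pi(\mu)\}.
\end{align*}
We omit the index when $R=\infty$. Thus $D$ is the superhedging price, $I=\sup_{R<\infty}I_R$ is the penalty, and $P$ is the primal value. The admissible strategies of~\cite{BDHN} are exactly the bounded ones \cite[Remark~2.3]{BDHN}, so for $C=C_\kappa$ the functionals $I$ and $P$ are those of that paper.

For $\Q\in\Pc_1(\Omega)$, define the drifts $b_i^\Q=\E_\Q[X_{i+1}-X_i\mid\Fc_i]$ and the set
\[
 \Zc(\Q)=\bigl\{Z\in L^1(\Q;E^N):\E_\Q[Z_i\mid\Fc_i]=b_i^\Q\text{ for }0\leq i<N\bigr\}.
\]

\subsection{Duality}

\begin{theorem}\label{thm:main}
Let $\mu_\alpha\in\Pc_1(\R)$ for all $\alpha$, and let $C$ satisfy~\eqref{eq:cost}.
\begin{enumerate}
\item[\textup{(i)}] If $\Phi$ is upper semianalytic and $|\Phi|\leq g^\oplus$ for an envelope $g$, then
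\[
 P(\Phi)=D(\Phi)\in[-\infty,\infty).
\]
In the definition of $D(\Phi)$ it suffices to use bounded strategies and static positions with $|\varphi_\alpha(t)|\leq c\,(1+|t|+g_\alpha(t))$ for some $c$. If $\Phi$ is upper semicontinuous and of linear growth, bounded continuous strategies and finite portfolios of cash, forwards and calls suffice.
\item[\textup{(ii)}] For every $\Q\in\Pc_1(\Omega)$, we have $I(\Q)=\min_{Z\in\Zc(\Q)}\E_\Q[C^*(Z)]$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $C=C_\kappa$ and a Borel claim of linear growth, the only change to the dual problem of~\cite{BDHN} is that static payoffs of linear growth are Borel instead of continuous. This change is unavoidable. Let $N=d=1$, let both marginals be uniform on $[0,1]$, and let $\Phi$ be the indicator that $X_0$ is rational. Then $P(\Phi)=0$, while constant paths force $\varphi_0+\varphi_1\geq1$ for continuous static payoffs. For measurable claims we do not assert that the primal supremum is attained.
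\end{remark}

\subsubsection{Outline of the argument}

For finite $R$ we prove $P_R=D_R$ by a compactness argument and Choquet's theorem, following the scheme of \cite{Kel,BNT}. The closedness of the set of hedgeable claims comes from superlinearity, as in the single-model theory of Guasoni and R\'asonyi~\cite{GR}. We take limits of holdings without regard to measurability and recover a Borel strategy afterwards. Part~(ii) is a standard multiplier formula for the adaptedness constraint (see~\cite{PP}), which we need as a tool.

The main difficulty is the limit $R\to\infty$. With first moments alone the penalty can be infinite on $\Pi(\mu)$, and minimizing sequences of hedges need not have integrable limits. Weak limits of calibrated laws do not preserve the expectation of a Borel claim. We therefore split each nearly optimal law into a part on a fixed cube and a small remainder, at almost no cost in penalty. Only the remainder is passed to a weak limit.

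\subsection{Dual attainment}

\begin{theorem}\label{thm:attain}
Let $\Phi:\Omega\to(-\infty,\infty]$ be upper semianalytic and let $g$ be an envelope.
\begin{enumerate}
\item[\textup{(i)}] Suppose that $\Phi\geq-g^\oplus$ and that $C^*(\Delta X)\leq\ell^\oplus$ for some envelope $\ell$. Then $P(\Phi)=D(\Phi)>-\infty$, and $D(\Phi)$ is attained if it is finite.
\item[\textup{(ii)}] Let $C=C_\kappa$, and let $p,r\in[1,\infty)$ satisfy $\frac1p+\frac1{2r}\leq1$. Suppose that $|\Phi|\leq g^\oplus$, and that $\mu_\alpha\in\Pc_p(\R)$ and $g_\alpha\in L^r(\mu_\alpha)$ for all $\alpha$. Suppose also that some $\Q^0\in\Pi(\mu)$ has all its drifts in $L^{2r}(\Q^0)$. Then $D(\Phi)$ is finite and attained.
\end{enumerate}
\end{theorem}

For $C=C_\kappa$, the condition on $C^*$ in (i) holds when the marginals have second moments. The optimal holdings may be unbounded, and the optimal static payoffs may equal $+\infty$ on null sets of the marginals. By \cite[Proposition~2.7]{BDHN}, absence of arbitrage is equivalent to convex order and to the existence of a calibrated martingale law. Such a law can serve as $\Q^0$, which gives the following.

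\begin{corollary}\label{cor:32}
Let $C=C_\kappa$ and $\mu_0^a\leq_{\rm c}\cdots\leq_{\rm c}\mu_N^a$ for every $a$. If the marginals lie in $\Pc_{3/2}(\R)$, every Borel claim of linear growth has an optimal superhedge. For bounded Borel claims, a moment of any order $p>1$ suffices.
\end{corollary}

An optimal hedge identifies all optimal laws. Let $C=C_\kappa$ and $I(\Q)<\infty$. By \cite[Proposition~6.1]{BDHN}, the drifts of $\Q$ are square integrable, the functional $\E_\Q[\langle b^\Q,h\rangle-C_\kappa(h)]$ has a unique square-integrable adapted maximizer $h^\Q$, and $I(\Q)=\E_\Q[C_\kappa(h^\Q)]$. The next statement extends the one-period criterion of \cite[Proposition~2.3(i)]{BDHN2}.

\begin{proposition}\label{prop:gap}
Let $C=C_\kappa$ and let $\Phi$ be as in Theorem~\ref{thm:main}\textup{(i)}. For every superhedge $(\varphi,H)$ of $\Phi$ and every $\Q\in\Pi(\mu)$ with $I(\Q)<\infty$,
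\[
 \mu(\varphi)-\E_\Q[\Phi]+I(\Q)
 =\E_\Q[\varphi^\oplus+G(H)-\Phi]+\E_\Q[C_\kappa(H-h^\Q)] .
\]
Hence, if $(\varphi,H)$ is optimal, then $\Q$ is optimal if and only if $\varphi^\oplus+G(H)=\Phi$ and $H=h^\Q$ hold $\Q$-almost surely.
\end{proposition}

\section{The one-period problem and sharpness of the moment conditions}\label{sec:one}

Let $N=d=1$, $C=C_\kappa$ and $\eta=\kappa_0+\kappa_1$. Then $C(h)=\eta h^2/2$. A coupling $\Q$ with drift $b\in L^2(\mu_0)$ has $h^\Q=b/\eta$ and $I(\Q)=\|b\|_{L^2(\mu_0)}^2/(2\eta)$. This simplest case already shows that the exponents in Theorem~\ref{thm:attain} are the best possible.

\begin{theorem}\label{thm:sharp}
Let $\eta>0$ and $p,r\in[1,\infty)$.
\begin{enumerate}
\item[\textup{(i)}] If $\frac1p+\frac1{2r}>1$, there are marginals $\mu_0=\mu_1\in\Pc_p(\R_+)$ and a continuous claim $\Phi\geq0$, dominated by an envelope in $L^r$, such that $D(\Phi)$ is finite and not attained. If $p=r<3/2$, the claim can be chosen of linear growth.
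\item[\textup{(ii)}] If $p<2$, there are $\mu_0,\mu_1\in\Pc_p(\R_+)$ such that $D(0)$ is finite and not attained.
\end{enumerate}
\end{theorem}

For claims of linear growth with finite price, the critical order of moments is thus $3/2$ in arbitrage-free markets and $2$ in general.

\section{Proofs}\label{sec:proofs}

Besides basic convex analysis and Sion's minimax theorem, we use the following results.
\begin{enumerate}
\item[(T1)] \emph{Static duality} \cite[Proposition~2.1]{BHP}, \cite[Proposition~6.4]{BDHN}. If $f$ is upper semicontinuous and of linear growth, then $\max_{\Q\in\Pi(\mu)}\E_\Q[f]$ is the infimum of $\mu(\varphi)$ over finite portfolios of cash, forwards and calls with $\varphi^\oplus\geq f$.
\item[(T2)] \emph{Choquet's theorem} \cite[III.28]{DM}. Consider an increasing function, with values in $[-\infty,\infty]$, on the subsets of a closed set in a Euclidean space. Suppose it is continuous along increasing sequences of sets and along decreasing sequences of compact sets. Then its value at an analytic set is the supremum of its values at compact subsets.
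\item[(T3)] \emph{Lusin's separation theorem} \cite[Theorem~14.7]{Kec}. Two disjoint analytic sets are separated by a Borel set.
\item[(T4)] \emph{Koml\'os's theorem} \cite{Kom}. If $(f_n)$ is bounded in $L^1$, there are convex combinations of $f_n,f_{n+1},\ldots$ that converge almost everywhere to an integrable function.
\item[(T5)] \emph{Martingale transforms} \cite[Theorems~1 and~2]{JS}. A martingale transform $(T_k)_{k\leq N}$ with $T_0=0$ and $T_N^-\in L^1$ is a martingale.
\item[(T6)] \emph{Rearrangement} \cite{CSS}. Let $f$ be continuous and supermodular on $\R\times[-R,R]$, $R<\infty$, with $|f(x,h)|\leq c(1+|x|)$. Among the couplings of a law in $\Pc_1(\R)$ and a law on $[-R,R]$, the integral of $f$ is smallest for the antitone coupling and largest for the monotone one.
\end{enumerate}

\subsection{Proofs for Section~\ref{sec:main}}

Adding $g^\oplus$ to a claim adds $\mu(g)$ to $P_R$ and to $D_R$. In the proofs of Theorems~\ref{thm:main} and~\ref{thm:attain} we may therefore assume that $\Phi\geq0$.

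\subsubsection{The penalty under a fixed law}

Let $\Pi_\leq(\mu)$ be the set of nonnegative measures on $\Omega$ whose marginals are at most $\mu_\alpha$. It is tight and weakly compact. For every envelope $g$ and every $\nu\in\Pi_\leq(\mu)$,
\begin{equation}\label{eq:omega}
 \int g^\oplus d\nu\leq\omega_g(\nu(\Omega)),
 \qquad
 \omega_g(t):=\inf_{k>0}\sum_\alpha\Bigl(kt+\int(g_\alpha-k)^+d\mu_\alpha\Bigr),
\end{equation}
and $\omega_g(t)\to0$ as $t\downarrow0$. In particular $|X|$ is uniformly integrable over $\Pi_\leq(\mu)$. Thus $\nu\mapsto\int f\,d\nu$ is upper semicontinuous on this set when $f$ is upper semicontinuous and of linear growth.

We define $I_R$ on $\Pi_\leq(\mu)$ by the same formula as for laws. It is nonnegative, positively homogeneous and subadditive. A bounded strategy is a $\nu$-almost everywhere limit of continuous strategies with the same bound. By dominated convergence, bounded continuous strategies suffice to compute $I_R(\nu)$. Hence $I_R$ is weakly lower semicontinuous on $\Pi_\leq(\mu)$.

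For $R<\infty$ put
\[
 C_R^*(z)=\max_{h\in[-R,R]^{Nd}}\{\langle h,z\rangle-C(h)\},
 \qquad c_R=\max_{[-R,R]^{Nd}}C .
\]
The functions $C_R^*$ are convex and Lipschitz, and they increase to $C_\infty^*:=C^*$.

\begin{lemma}\label{lem:penalty}
Let $\Q,\Q_n\in\Pc_1(\Omega)$.
\begin{enumerate}
\item[\textup{(a)}] For $R<\infty$, we have $I_R(\Q)=\inf_{Z\in\Zc(\Q)}\E_\Q[C_R^*(Z)]$.
\item[\textup{(b)}] If $Z^n\in\Zc(\Q_n)$ and $\sup_n\E_{\Q_n}[C_n^*(Z^n)]<\infty$, the laws of $Z^n$ under $\Q_n$ are uniformly integrable.
\item[\textup{(c)}] If $Z\in\Zc(\Q)$, $H$ is a strategy and $\langle H,\Delta X-Z\rangle^-\in L^1(\Q)$, then $\langle H,\Delta X-Z\rangle$ is $\Q$-integrable with mean zero.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The functional $Z\mapsto\E_\Q[C_R^*(Z)]$ is convex and continuous on $L^1$. Its conjugate at $H\in L^\infty$ is $\E_\Q[C(H)]$ if $H\in[-R,R]^{Nd}$ almost surely, and $+\infty$ otherwise. The annihilator of the linear space $\Zc(\Q)-\Delta X$ consists of the bounded adapted processes. The claim is therefore Fenchel's duality theorem.

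(b) We have $C_R^*(z)\geq(R|z|-c_R)^+$. Hence $\E_{\Q_n}[(|Z^n|-c_R/R)^+]\leq c/R$ for $n\geq R$. Each of the finitely many other $Z^n$ is integrable.

(c) Let $U=\Delta X-Z$ and $T_k=\sum_{i<k}\langle H_i,\E_\Q[U_i\mid\Fc_k]\rangle$. Since $\E_\Q[U_k\mid\Fc_k]=0$,
\[
 T_{k+1}-T_k=\sum_{i\leq k}\bigl\langle H_i,\E_\Q[U_i\mid\Fc_{k+1}]-\E_\Q[U_i\mid\Fc_k]\bigr\rangle .
\]
So $T$ is a martingale transform with $T_0=0$ and $T_N=\langle H,U\rangle$, and (T5) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(ii)}]
By Lemma~\ref{lem:penalty}(a), $I(\Q)\leq\E_\Q[C^*(Z)]$ for every $Z\in\Zc(\Q)$. Suppose $I(\Q)<\infty$, and choose $Z^n\in\Zc(\Q)$ with $\E_\Q[C_n^*(Z^n)]\leq I(\Q)+1/n$. By Lemma~\ref{lem:penalty}(b), a subsequence converges weakly in $L^1$ to some $Z\in\Zc(\Q)$. Weak lower semicontinuity gives $\E_\Q[C_R^*(Z)]\leq I(\Q)$ for each finite $R$. Now let $R\to\infty$.
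\end{proof}

Let $(\varphi,H)$ be a superhedge of an upper semianalytic $\Phi\geq0$, and let $\Q\in\Pi(\mu)$ have finite penalty. With the minimizer $Z$ just found,
\[
 -\varphi^\oplus\leq G(H)\leq C^*(Z)+\langle H,\Delta X-Z\rangle .
\]
Lemma~\ref{lem:penalty}(c) gives $\E_\Q[G(H)]\leq I(\Q)$. This proves the weak duality
\begin{equation}\label{eq:weak}
 P_R(\Phi)\leq D_R(\Phi)
\end{equation}
for $R=\infty$. For finite $R$ it is immediate from the definition of $I_R$.

\subsubsection{Limits of hedges and Borel strategies}

In this subsection $R\in(0,\infty]$ is fixed. A \emph{formal hedge} of $f:\Omega\to[0,\infty]$ consists of a static position $\varphi$ and an adapted map $H$, not necessarily measurable, with $|H_i^a|\leq R$ and $\varphi^\oplus+G(H)\geq f$. We will use the condition
\begin{equation}\label{eq:dom}
 C_R^*(\Delta X)\leq\ell^\oplus\quad\text{for some envelope }\ell .
\end{equation}
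For finite $R$ it holds with $\ell_\alpha(t)=2R|t|$.

\begin{lemma}\label{lem:closed}
Let $0\leq f_n\uparrow f$, and let $(\varphi^n,H^n)$ be formal hedges of $f_n$ with $\limsup_n\mu(\varphi^n)\leq v\in\R$. Suppose that \eqref{eq:dom} holds, or that $((\varphi_\alpha^n)^-)_n$ is uniformly $\mu_\alpha$-integrable for each $\alpha$. Then $f$ has a formal hedge of cost at most $v$.
\end{lemma}

\begin{proof}
Under \eqref{eq:dom} we have $(\varphi^n+\ell)^\oplus\geq0$, and so $\sum_\alpha\inf(\varphi_\alpha^n+\ell_\alpha)\geq0$. After adding constants with sum zero to the components, $\varphi_\alpha^n\geq-\ell_\alpha$. It thus suffices to treat the uniformly integrable case.

In that case each sequence $(\varphi_\alpha^n)_n$ is bounded in $L^1(\mu_\alpha)$. Since $G$ is concave, a convex combination of the hedges with indices at least $n$ is a formal hedge of $f_n$. By (T4), applied to each $\alpha$ in turn, we may assume that $\varphi_\alpha^n$ converges $\mu_\alpha$-almost everywhere. Let $\varphi_\alpha$ be the limit where it exists in $\R$, and $+\infty$ elsewhere. Fatou's lemma gives $\mu(\varphi)\leq v$.

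Fix a free ultrafilter on the positive integers. Let $H_i^a(x)$ be the limit of $H_i^{n,a}(x)$ along it if this limit is finite, and $0$ otherwise. Then $H$ is adapted and bounded by $R$. If $\varphi^\oplus(x)<\infty$, then
\[
 \liminf_nG(H^n)(x)\geq f(x)-\varphi^\oplus(x)>-\infty .
\]
By superlinearity, $(H^n(x))_n$ is bounded. Hence $G(H)(x)$ is the ultrafilter limit of $G(H^n)(x)$, and $(\varphi,H)$ is a formal hedge of $f$.
\end{proof}

The next lemma restores measurability by choosing one scalar holding at a time. A coordinatewise choice of points in convex sets is used in computable analysis by Le~Roux and Ziegler~\cite{LZ}. The closely related one-step problem of selecting dominating hyperplanes in a Borel way is studied by Clerico~\cite{Cle}.

\begin{lemma}\label{lem:borel}
If $(\varphi,H)$ is a formal hedge of an upper semianalytic $f$, there is $H'\in\Hh_R$ such that $(\varphi,H')$ is a superhedge of $f$.
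\end{lemma}

\begin{proof}
Let $\Psi=f-\varphi^\oplus$, with $\Psi=-\infty$ where $\varphi^\oplus=\infty$. This function is upper semianalytic. Regard $J=[-R,R]$ as a compact subset of $[-\infty,\infty]$. For $h\in J^{Nd}$ put $G(x,h)=\langle h,\Delta X(x)\rangle-C(h)$, with value $-\infty$ if a coordinate of $h$ is infinite. By superlinearity, $G$ is upper semicontinuous on $\Omega\times J^{Nd}$.

A \emph{position} is an initial segment of the list $x_0,h_0^1,\ldots,h_0^d,x_1,\ldots,h_{N-1}^d,x_N$. We write it as $(y,k)$, where $y$ collects the prices and $k$ the holdings. A full position is \emph{safe} if $\Psi(x)\leq G(x,h)$. A position followed by a price is safe if all its one-step extensions are safe. A position followed by a holding is safe if some one-step extension is safe. We claim that, for positions of each length,
\begin{enumerate}
\item[(a)] the unsafe positions form a countable union $\bigcup_nA_n\times O_n$, with $A_n$ analytic and $O_n$ open;
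\item[(b)] for each $y$, the set of $k$ with $(y,k)$ safe is either the whole cube or a convex set of real vectors.
\end{enumerate}
The unsafe full positions are those with $G(x,h)<s<\Psi(x)$ for some rational $s$, which gives (a) for full positions. Concavity of $G(x,\cdot)$ gives (b). Property (b) is preserved by intersections and projections, so it holds for all lengths. Removing a price replaces each $A_n$ by its projection. When a holding is removed, compactness of $J$ shows that the unsafe set becomes
\begin{equation}\label{eq:tube}
 \bigcup_{F\text{ finite}}\Bigl(\bigcap_{n\in F}A_n\Bigr)\times
 \Bigl\{k:\{k\}\times J\subseteq\bigcup_{n\in F}O_n\Bigr\},
\end{equation}
and that the second factors are open. This proves the claim.

By backward induction, every position reached by $H$ is safe. In particular every $x_0$ is safe. Suppose that Borel adapted holdings $k(y)$ have been chosen so that $(y,k(y))$ is safe for all $y$. Appending a price keeps the position safe. If the next entry is a holding, then by (a) and (b) its safe values form a nonempty closed interval $[t_-(y),t_+(y)]\subseteq J$.

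For rational $s\in J$, formula \eqref{eq:tube} with $[-R,s]$ in place of $J$ shows that $\{t_->s\}$ is analytic. Likewise $\{t_+<s\}$ is analytic. By (T3), there is a Borel set $B_s$ containing the first set and disjoint from the second. The Borel function $t(y)=\sup\{s:y\in B_s\}$, with $\sup\varnothing=-R$, satisfies $t_-\leq t\leq t_+$. Where $t(y)$ is infinite, the interval equals $J$ by (b), and we replace $t(y)$ by $0$. After $Nd$ such choices we obtain $H'$.
\end{proof}

\subsubsection{Minimax and capacitability}

\begin{proposition}\label{prop:R}
Let $R\in(0,\infty]$ satisfy \eqref{eq:dom}. For every upper semianalytic $\Phi:\Omega\to[0,\infty]$, we have $P_R(\Phi)=D_R(\Phi)>-\infty$, and $D_R(\Phi)$ is attained if it is finite.
\end{proposition}

\begin{proof}
Let $f$ be upper semicontinuous and of linear growth. As in the proof of \cite[Theorem~2.2]{BDHN}, (T1) and Sion's theorem give
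\begin{equation}\label{eq:minimax}
 D_R(f)\leq\inf_H\max_{\Q\in\Pi(\mu)}\E_\Q[f-G(H)]
 =\max_{\Q\in\Pi(\mu)}\{\E_\Q[f]-I_R(\Q)\}=P_R(f),
\end{equation}
where $H$ ranges over the bounded continuous elements of $\Hh_R$. Sion's theorem applies because the objective is affine and upper semicontinuous in $\Q$ on a compact convex set, and convex and continuous in $H$ for the uniform norm.

For arbitrary $f:\Omega\to[0,\infty]$, let $\widehat D(f)\geq-\mu(\ell)$ be the infimal cost of a formal hedge. By Lemma~\ref{lem:closed}, $\widehat D$ is continuous along increasing sequences and is attained when finite. By Lemma~\ref{lem:borel}, $\widehat D=D_R$ on upper semianalytic functions, and attainment carries over to $D_R$.

By \eqref{eq:weak} and \eqref{eq:minimax}, $\widehat D=P_R$ on bounded nonnegative upper semicontinuous functions. If such functions $f_n$ decrease to $f$, the upper semicontinuous maps $\Q\mapsto\E_\Q[f_n]-I_R(\Q)$ decrease on the compact set $\Pi(\mu)$. Their maxima therefore converge, and $\widehat D(f_n)\downarrow\widehat D(f)$.

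For $S\subseteq\Omega\times[0,\infty)$ let $f_S(x)=\sup\{t:(x,t)\in S\}$, with $\sup\varnothing=0$. If $S$ is compact, $f_S$ is bounded and upper semicontinuous. The map $S\mapsto f_S$ preserves increasing limits, and decreasing limits of compact sets. So (T2) applies to $S\mapsto\widehat D(f_S)$ and the analytic set $\{(x,t):0\leq t<\Phi(x)\}$. With $K$ ranging over its compact subsets,
\[
 D_R(\Phi)=\sup_K\widehat D(f_K)=\sup_KP_R(f_K)\leq P_R(\Phi).
\]
The reverse inequality is \eqref{eq:weak}.
\end{proof}

The case $R=\infty$ is Theorem~\ref{thm:attain}(i).

\subsubsection{Duality under first moments}

\begin{lemma}\label{lem:cube}
For every compact $K\subset\Omega$ there is $\rho<\infty$ such that $I(\nu)=I_\rho(\nu)$ for all $\nu\in\Pi_\leq(\mu)$ concentrated on $K$. On these measures, $I$ is Lipschitz for the total variation norm.
\end{lemma}

\begin{proof}
Let $\rho_{-1}=0$. By superlinearity, we can successively choose $\rho_i>\rho_{i-1}$ such that $G(x,h)\leq G(x,h')$ whenever $x\in K$, $|h|>\rho_i$ and $h'\in[-\rho_{i-1},\rho_{i-1}]^{Nd}$. Given a strategy $H$, set its holdings to zero from the first date $i$ with $|H_i|>\rho_i$ onwards. The new strategy lies in $\Hh_\rho$ for $\rho=\rho_{N-1}$, and its gain is at least $G(H)$ on $K$. The last assertion holds because the gains of strategies in $\Hh_\rho$ are uniformly bounded on $K$.
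\end{proof}

Restricting a law to a cube reveals information about future prices and can create large drifts. The next lemma avoids this by cutting along a martingale that controls the conditional tails.

\begin{lemma}[Splitting]\label{lem:split}
Let $\Q_n\in\Pi(\mu)$ satisfy $\sup_nI_n(\Q_n)<\infty$. There is a constant $c_1$ with the following property. For each $\eps\in(0,1/2)$ there are a cube $K=[-L,L]^{d(N+1)}$ and decompositions $\Q_n=\A_n+\B_n$ into nonnegative measures such that, for all $n$,
\[
 \A_n(K^c)=0,\qquad \B_n(\Omega)\leq2\eps,\qquad
 I_n(\A_n)+I_n(\B_n)\leq I_n(\Q_n)+c_1\eps .
\]
\end{lemma}

\begin{proof}
Choose $Z^n\in\Zc(\Q_n)$ with $\E_{\Q_n}[C_n^*(Z^n)]\leq I_n(\Q_n)+\eps$. Put $U^n=\Delta X-Z^n$ and $V^n=|X|+|U^n|$. By Lemma~\ref{lem:penalty}(b) and the de la Vall\'ee Poussin criterion, there is an increasing function $\theta$ with $\theta(v)\geq v$, $\theta(v)/v\to\infty$ and $M:=1+\sup_n\E_{\Q_n}[\theta(V^n)]<\infty$.

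Set $L_0=M/\eps$. Given $L_i$, choose $t_i\geq1$ with $v\leq\eps^2\theta(v)/(2L_i)$ for all $v\geq t_i$, and set $L_{i+1}=2t_iL_i/\eps^2$. Let $L=L_N$. These numbers do not depend on $n$. We now fix $n$, write $\E$ for $\E_{\Q_n}$, and drop the index from $Z$, $U$ and $V$. Define
\[
 W_i=\E[\theta(V)\mid\Fc_i],\qquad
 \Omega_i=\{W_j\leq L_j\text{ for all }j\leq i\},\qquad
 \chi=(1-\eps)\one_{\Omega_N},
\]
and let $\A_n=\chi\Q_n$ and $\B_n=(1-\chi)\Q_n$. Since $|X|\leq W_N$, the measure $\A_n$ is concentrated on $K$. Doob's inequality gives $\Q_n(\Omega_N^c)\leq M/L_0=\eps$, so $\B_n(\Omega)\leq2\eps$.

For $i<N$, the conditional form of Doob's inequality gives, on $\Omega_i$,
\[
 \Q_n(\Omega_N^c\mid\Fc_i)\leq\frac{L_i}{L_{i+1}}=\frac{\eps^2}{2t_i},
 \qquad
 \E[V\one_{\Omega_N^c}\mid\Fc_i]\leq t_i\frac{\eps^2}{2t_i}+\frac{\eps^2W_i}{2L_i}\leq\eps^2 .
\]
Since $\E[U_i\mid\Fc_i]=0$, it follows that
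\[
 \bigl|\E[\chi U_i\mid\Fc_i]\bigr|=\bigl|\E[(1-\chi)U_i\mid\Fc_i]\bigr|\leq(1-\eps)\eps^2\one_{\Omega_i}.
\]
Moreover $\E[\chi\mid\Fc_i]\geq(1-\eps)\eps\one_{\Omega_i}$ and $1-\chi\geq\eps$. Both weights $w\in\{\chi,1-\chi\}$ therefore satisfy
\begin{equation}\label{eq:smalldrift}
 \bigl|\E[wU_i\mid\Fc_i]\bigr|\leq\eps\,\E[w\mid\Fc_i],\qquad 0\leq i<N .
\end{equation}

Let $H\in\Hh_n$. We have $G(H)\leq C_n^*(Z)+\langle H,U\rangle$. By \eqref{eq:cost}, there is $c_0$, depending only on $C$, such that
\[
 \sum_i|H_i|\leq c_0+C(H)-2C(H/2)=c_0+2G(H/2)-G(H).
\]
Together with \eqref{eq:smalldrift}, these bounds give
\[
 (1+\eps)\E[wG(H)]\leq\E[wC_n^*(Z)]+\eps c_0\E[w]+2\eps I_n(w\Q_n).
\]
Take the supremum over $H$, which is finite, and add the inequalities for the two weights. We obtain
\[
 (1-\eps)\bigl(I_n(\A_n)+I_n(\B_n)\bigr)\leq I_n(\Q_n)+(1+c_0)\eps .
\]
The lemma follows with $c_1=2(1+c_0+\sup_nI_n(\Q_n))$.
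\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
Assume $0\leq\Phi\leq g^\oplus$. By \eqref{eq:weak} and Proposition~\ref{prop:R},
\[
 P(\Phi)\leq D(\Phi)\leq v:=\lim_nD_n(\Phi)=\lim_nP_n(\Phi)\leq\mu(g).
\]
We show that $v\leq P(\Phi)$, and may assume $v>-\infty$. The functional $\mathcal J(\nu)=\int\Phi\,d\nu-I(\nu)$ is concave and superadditive on $\Pi_\leq(\mu)$.

\emph{Step 1.} Choose $\Q_n\in\Pi(\mu)$ with $\E_{\Q_n}[\Phi]-I_n(\Q_n)\to v$. The numbers $I_n(\Q_n)$ are bounded. Fix $\eps\in(0,1/2)$ and apply Lemma~\ref{lem:split}. The marginals of $\A_n$ have the form $f_\alpha^n\mu_\alpha$ with $0\leq f_\alpha^n\leq\one_{[-L,L]}$. Along a subsequence,
\[
 \B_n\to\B\text{ weakly},\qquad I_n(\B_n)\to\beta,\qquad f_\alpha^n\to f_\alpha\text{ weakly in }L^2(\mu_\alpha).
\]
The marginals of $\B$ are $(1-f_\alpha)\mu_\alpha$. Lower semicontinuity gives $I_R(\B)\leq\beta$ for each finite $R$, so $\mathcal J(\B)\geq-\beta$. By Lemma~\ref{lem:cube}, $I(\A_n)=I_n(\A_n)$ for large $n$. With \eqref{eq:omega}, this yields
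\begin{equation}\label{eq:An}
 \liminf_n\mathcal J(\A_n)\geq v+\beta-c_1\eps-\omega_g(2\eps).
\end{equation}

\emph{Step 2.} We adjust the marginals of $\A_n$ so that they complement those of $\B$. By Mazur's lemma, after replacing $\A_n$ by a convex combination of $\A_n,\A_{n+1},\ldots$, we have $f_\alpha^n\to f_\alpha$ in $L^1(\mu_\alpha)$ for all $\alpha$. Concavity preserves \eqref{eq:An}.

Multiply $\A_n$ by $\prod_\alpha\min\{1,f_\alpha/f_\alpha^n\}(x_\alpha)$, with $0/0=1$. This removes mass at most $\sum_\alpha\|f_\alpha^n-f_\alpha\|_{L^1(\mu_\alpha)}$ and leaves marginals at most $f_\alpha\mu_\alpha$. The deficits are measures on $[-L,L]$. They have a common mass, since every $f_\alpha\mu_\alpha$ has mass $1-\B(\Omega)$, and this common mass tends to zero. Add any coupling of the deficits, and call the result $\A_n'$.

The measure $\A_n'$ is concentrated on $K$, and $\A_n'+\B\in\Pi(\mu)$. The removed and the added measures belong to $\Pi_\leq(\mu)$ and have vanishing mass. By \eqref{eq:omega} and Lemma~\ref{lem:cube}, $\mathcal J(\A_n')-\mathcal J(\A_n)\to0$. Hence
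\[
 P(\Phi)\geq\liminf_n\mathcal J(\A_n')+\mathcal J(\B)\geq v-c_1\eps-\omega_g(2\eps).
\]
Letting $\eps\downarrow0$ proves $P(\Phi)=D(\Phi)=\lim_nD_n(\Phi)=\lim_nP_n(\Phi)$.

\emph{Step 3.} Let $(\varphi,H)$ be a superhedge with $H$ bounded. Take $\ell_\alpha(t)=c(1+|t|+g_\alpha(t))$ with $|\Phi-G(H)|\leq\ell^\oplus$. Then $f=\Phi-G(H)+\ell^\oplus$ satisfies $0\leq f\leq2\ell^\oplus$. After adding constants with sum zero, $\psi=\varphi+\ell$ has nonnegative components. With $m=d(N+1)$ and $k>0$, set
\[
 \psi_\alpha^k=\min\{\psi_\alpha,mk\}+(2\ell_\alpha-k)^+ .
\]
At a point where no $\psi_\alpha$ exceeds $mk$, we have $(\psi^k)^\oplus\geq\psi^\oplus\geq f$. At any other point, $(\psi^k)^\oplus\geq2\ell^\oplus\geq f$. Thus $(\psi^k-\ell,H)$ is a superhedge with the required growth, and its cost is at most $\mu(\varphi)+o(1)$ as $k\to\infty$.

The last assertion of (i) follows from $P_n(\Phi)\to P(\Phi)$ and \eqref{eq:minimax}, whose hedges have the stated form.
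\end{proof}

\subsubsection{Dual attainment below second moments}

\begin{proof}[Proof of Theorem~\ref{thm:attain}\textup{(ii)}]
If $r=1$, then $p\geq2$ and part (i) applies. Let $r>1$ and $0\leq\Phi\leq g^\oplus$. Taking $Z=b^{\Q^0}$ in Theorem~\ref{thm:main}(ii) shows that $I(\Q^0)<\infty$, so $D(\Phi)$ is finite.

Fix an integer $R\geq1$ and put $\eps=R^{-2r}$. By Proposition~\ref{prop:R} and Step~3 of the preceding proof, there are a superhedge $(\varphi,H)$, with $\varphi$ real-valued and $H\in\Hh_R$, and a law $\Q\in\Pi(\mu)$ such that $\mu(\varphi)-\E_\Q[\Phi]+I_R(\Q)\leq\eps$. Write $\E=\E_\Q$ and $T=\varphi^\oplus+G(H)$. Then
\begin{equation}\label{eq:near}
 \E[T-\Phi]+\bigl(I_R(\Q)-\E[G(H)]\bigr)\leq\eps,
\end{equation}
and both terms are nonnegative. The cost $\mu(\varphi)$ tends to $D(\Phi)$ as $R\to\infty$.

We will show that, after adding constants with sum zero, the negative parts of the $\varphi_\alpha$ are uniformly integrable in $R$. Lemmas~\ref{lem:closed} and~\ref{lem:borel}, applied without a bound on the holdings, then give an optimal hedge. The key is an $L^{2r}$ bound on $Y=\max_{i,a}|H_i^a|$. Below, constants $c$ do not depend on $R$, nor on the parameters $s$ and $\delta$.

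\emph{Step 1: the surplus.}
Let $J_i=[-R,R]$ for $0\leq i<N$, let $J_{-1}=J_N=\{0\}$, and put $H_{-1}=H_N=0$. For each asset $a$, whose index we omit when possible, let $\tau_i(x,q)=xq+\kappa_iq^2/2$ be the cash paid for an order $q$ at price $x$. Starting from $u_N(0)=0$, define for $i=N,\ldots,0$
\[
 w_i(x,h)=\inf_k\{\tau_i(x,k-h)+u_i(k)\},
 \qquad
 u_{i-1}(h)=\sup_{x\in\R}\{w_i(x,h)-\varphi_i(x)\}\quad(h\in J_{i-1}),
\]
with $u_i=+\infty$ off $J_i$. Define the cash balance and the surplus by
\[
 B_i=\sum_a\sum_{j=0}^i\bigl[\varphi_j^a(X_j^a)-\tau_j^a(X_j^a,H_j^a-H_{j-1}^a)\bigr],
 \qquad
 S_i=B_i-\sum_au_i^a(H_i^a),\qquad -1\leq i\leq N .
\]
Summation by parts gives $S_N=B_N=T\geq0$. We show by backward induction that $S_i\geq0$ on $\Omega$, and that $u_i$ is proper, lower semicontinuous and $\lambda_i$-convex, where
\[
 \lambda_N=1,\qquad \sigma_i=\frac{\lambda_i}{\kappa_i+\lambda_i},\qquad\lambda_{i-1}=\kappa_i\sigma_i .
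\]
These positive constants depend only on $\kappa$.

Assume the assertion at date $i$, and let $v_i$ be the conjugate of $u_i(k)+\kappa_ik^2/2$. Then $v_i'$ takes values in $J_i$, is nondecreasing, and is $(\kappa_i+\lambda_i)^{-1}$-Lipschitz. We have
\[
 w_i(x,h)=-xh+\tfrac12\kappa_ih^2-v_i(\kappa_ih-x),
\]
and the infimum defining $w_i$ is attained at $k_i(x,h)=v_i'(\kappa_ih-x)$. In the sense of distributions, therefore,
\begin{equation}\label{eq:twist}
 \partial_h^2w_i\geq\lambda_{i-1},\qquad\partial_x\partial_hw_i\leq-\sigma_i .
\end{equation}
Hence $u_{i-1}>-\infty$ is lower semicontinuous and $\lambda_{i-1}$-convex. From $S_i\geq0$ we get
\[
 B_{i-1}\geq\sum_a\bigl[w_i^a(X_i^a,H_{i-1}^a)-\varphi_i^a(X_i^a)\bigr]\quad\text{on }\Omega .
\]
Maximizing over the coordinates of $X_i$ gives $S_{i-1}\geq0$. In particular $u_{i-1}(H_{i-1})$ is finite on every path. This completes the induction.

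Introduce the nonnegative random variables
\begin{align*}
 F_i&=\varphi_i(X_i)+u_{i-1}(H_{i-1})-w_i(X_i,H_{i-1}),\\
 L_i&=\tau_i(X_i,H_i-H_{i-1})+u_i(H_i)-w_i(X_i,H_{i-1}),
\end{align*}
one pair for each asset. They satisfy
\begin{equation}\label{eq:surplus}
 \bar S_i:=S_{i-1}+\sum_aF_i^a=S_i+\sum_aL_i^a .
\end{equation}

Let $\Gamma_i=\E[g^\oplus\mid\Fc_i]$ and $A=\{\bar S_i>\Gamma_i\}\in\Fc_i$. Define $\widetilde H\in\Hh_R$ to equal $H$ before date $i$ and off $A$, and on $A$ let $\widetilde H_j^a=k_j^a(X_j^a,\widetilde H_{j-1}^a)$ for $j\geq i$. For this strategy the terms $L_j^a$, $j\geq i$, vanish on $A$. By \eqref{eq:surplus} for $\widetilde H$, its terminal wealth is at least $\bar S_i$ on $A$. Thus
\[
 \E[(\bar S_i-T)\one_A]\leq\E[G(\widetilde H)-G(H)]\leq I_R(\Q)-\E[G(H)] .
\]
Also $\E[(T-\Gamma_i)\one_A]\leq\E[T-\Phi]$. By \eqref{eq:near}, $\E[(\bar S_i-\Gamma_i)^+]\leq\eps$. With $\Gamma=\sum_i\Gamma_i$ and $e=\sum_i(\bar S_i-\Gamma_i)^+$, we conclude from \eqref{eq:surplus} that
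\begin{equation}\label{eq:FL}
 0\leq F_i^a,\,L_i^a\leq\Gamma+e,\qquad\E[\Gamma^r]\leq c,\qquad\E[e]\leq c\eps .
\end{equation}

\emph{Step 2: large holdings earn little.}
Fix $s,\delta>0$, an asset and a date $1\leq i\leq N$. Enlarge the probability space by independent uniform variables. Given the whole path, draw $X'$ from the $\Q^0$-conditional law of the scalar $X_i$ given the scalar $X_{i-1}$. Then $X'$ has the law of $X_i$. Moreover $\E[X'\mid\Fc_N]=X_{i-1}+\beta_i$, where $\|\beta_i\|_{L^{2r}}\leq c$ by Jensen's inequality.

Put $\zeta=(H_{i-1}-s)^+$ and $t=\Q(H_{i-1}>s)$, and suppose $t>0$. Let $A'$ be an event of probability $t$ on which $X_i$ takes its lowest values. Let $A=A'\cup\{H_{i-1}>s\}$, so that $\Q(A)\leq2t$. Let $(\hat X,\hat H)$ be the antitone coupling of the laws of $X_i$ and $H_{i-1}$ under $\Q(\cdot\mid A)$. It matches the holdings above $s$, in reverse order, with the prices taken on $A'$. The antitone coupling of the unconditional laws does the same. Hence, by (T6),
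\[
 \Q(A)\,\E[\hat X(\hat H-s)^+]\leq\E[X'\zeta].
\]
By \eqref{eq:twist}, the function $-w_i(x,h)-\sigma_ix(h-s)^+$ is supermodular, and (T6) applies to it. The terms $\varphi_i(X_i)$ and $u_{i-1}(H_{i-1})$ are integrable, the latter by \eqref{eq:FL}, and their means do not depend on the coupling. Since $\varphi_i(x)+u_{i-1}(h)-w_i(x,h)\geq0$ for all $x$ and $h$, we obtain
\[
 \E[F_i\one_A]-\sigma_i\E[X_i\zeta]
 \geq-\sigma_i\Q(A)\,\E[\hat X(\hat H-s)^+]
 \geq-\sigma_i\E[X'\zeta].
\]
Using \eqref{eq:FL} and $\Gamma\leq\delta s^2+(\Gamma-\delta s^2)^+$, we deduce
\[
 \E[\zeta(X_i-X_{i-1})]
 \leq\E[\zeta\beta_i]+\sigma_i^{-1}\bigl(2\delta s^2t+\E[(\Gamma-\delta s^2)^+]+c\eps\bigr).
\]
This is trivial when $t=0$. The same argument applies to $\zeta=\min\{H_{i-1}+s,0\}$, with $t=\Q(H_{i-1}<-s)$ and the highest values of $X_i$.

Let $H^s$ be the componentwise truncation of $H$ to $[-s,s]$, and let $\xi=H-H^s$ and $\beta=\sum_{i,a}|\beta_i^a|$. Summing over signs, dates and assets gives
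\begin{equation}\label{eq:layer}
 \E[\langle\xi,\Delta X\rangle]
 \leq c\Bigl(\delta s^2\Q(Y>s)+\E[(\Gamma-\delta s^2)^+]+\E[(Y-s)^+\beta]+\eps\Bigr).
\end{equation}

\emph{Step 3: the moment bound.}
The orders of $H^s$ and of $\xi$ in a given asset at a given date have the same sign. Therefore $C_\kappa(H)\geq C_\kappa(H^s)+C_\kappa(\xi)$. By \eqref{eq:near}, $\E[G(H^s)]\leq\E[G(H)]+\eps$. As $C_\kappa$ is positive definite,
\[
 \E\bigl[((Y-s)^+)^2\bigr]\leq c\,\E[C_\kappa(\xi)]\leq c\bigl(\E[\langle\xi,\Delta X\rangle]+\eps\bigr).
\]
Insert \eqref{eq:layer}, multiply by $s^{2r-3}$, and integrate over $0<s<R$. The weight is integrable because $r>1$. Since $Y\leq R$, Fubini's theorem gives
\[
 \E[Y^{2r}]\leq c\Bigl(\delta\,\E[Y^{2r}]+\delta^{1-r}\E[\Gamma^r]+\E[Y^{2r-1}\beta]+\eps R^{2r-2}\Bigr).
\]
Choose $\delta$ with $c\delta\leq1/2$, and apply H\"older's inequality to the third term. We get $\|Y\|_{L^{2r}}^{2r}\leq c\,(1+\|Y\|_{L^{2r}}^{2r-1})$, and hence
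\begin{equation}\label{eq:Y}
 \E[Y^{2r}]\leq c .
\end{equation}

\emph{Step 4: uniform integrability.}
Let $z_i$ be the minimizer of $u_i$, so that $z_{-1}=z_N=0$. For $0\leq i\leq N$ put $k=k_i(X_i,H_{i-1})$. Strong convexity of the objective defining $w_i$ gives $\kappa_i|H_i-k|^2\leq2L_i$. Since $-X_i-\kappa_i(k-H_{i-1})\in\partial u_i(k)$ and $0\in\partial u_i(z_i)$, we also have
\[
 \lambda_i|k-z_i|\leq|X_i|+\kappa_i|k-H_{i-1}| .
\]
Thus $|z_i|\leq c(|X|+Y+\sqrt{\Gamma+e})$. The left side is deterministic, so taking expectations gives $|z_i|\leq c$.

Let $\Theta=(1+|X|+Y)(1+Y)+\Gamma+e$. Using $z_i$ as a competitor in the definition of $w_i$, we find
\[
 0\leq u_i(H_i)-u_i(z_i)\leq L_i+\tau_i(X_i,z_i-H_{i-1})-\tau_i(X_i,H_i-H_{i-1})\leq c\,\Theta .
\]
By the definitions of $F_i$ and $L_i$,
\[
 \varphi_i(X_i)=F_i-L_i+\tau_i(X_i,H_i-H_{i-1})+u_i(H_i)-u_{i-1}(H_{i-1}).
\]
The functions $\hat\varphi_i=\varphi_i-u_i(z_i)+u_{i-1}(z_{i-1})$ therefore satisfy $|\hat\varphi_i(X_i)|\leq c\,\Theta$. The constants telescope to $\varphi^\oplus=\hat\varphi^\oplus+S_{-1}$. Add the constant $S_{-1}\geq0$ to one component of $\hat\varphi$. The resulting position has the same payoff and cost as $\varphi$, and each of its components is at least $-c\,\Theta$, $\Q$-almost surely.

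Finally, the laws of $\Theta$, $R=1,2,\ldots$, are uniformly integrable. Indeed, $Y^2$ and $\Gamma$ are bounded in $L^r$, and $e\to0$ in $L^1$. The exponent $p'$ conjugate to $2r$ is at most $p$, so $|X|^{p'}$ is uniformly integrable over $\Pi(\mu)$. By \eqref{eq:Y}, $\E[|X|(1+Y)\one_A]\leq c\,\E[|X|^{p'}\one_A]^{1/p'}$ for every event $A$, which handles the remaining term. Since $X_\alpha$ has law $\mu_\alpha$ under each $\Q$, the negative parts of the normalized static payoffs are uniformly $\mu_\alpha$-integrable.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gap}]
The first-order condition for $h^\Q$ says that $Z=\nabla C_\kappa(h^\Q)$ belongs to $\Zc(\Q)$. Since $C_\kappa$ is a quadratic form,
\[
 G(H)=\langle H,\Delta X-Z\rangle+C_\kappa(h^\Q)-C_\kappa(H-h^\Q).
\]
The superhedging inequality gives $G(H)^-\in L^1(\Q)$. By Lemma~\ref{lem:penalty}(c), the first term on the right has mean zero. Hence $\E_\Q[G(H)]=I(\Q)-\E_\Q[C_\kappa(H-h^\Q)]$, which is the stated identity. The criterion follows from $P(\Phi)=D(\Phi)$.
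\end{proof}

\subsection{Proofs for Section~\ref{sec:one}}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
(i) Choose $r_0>r$ with $\frac1p+\frac1{2r_0}>1$, and let $\gamma=1/(r_0-1)$. If $p=r<3/2$, take $r_0=3/2$, so that $\gamma=2$. In all cases
\begin{equation}\label{eq:gamma}
 (\gamma+2)p<2\gamma+2,\qquad 2\gamma r<2\gamma+2 .
\end{equation}
For $n\geq1$ let $x_n=n^{\gamma+2}$, and let $\pi_n$ be probability weights proportional to $n^{-2\gamma-3}$. By \eqref{eq:gamma}, $\mu_0=\mu_1=\sum_n\pi_n\delta_{x_n}$ belongs to $\Pc_p(\R_+)$. For $\eps>0$ put
\[
 s_n=\eps\Bigl(n^\gamma-\sum_k\pi_kk^\gamma\Bigr),
 \qquad
 q_n=\frac{\eta}{x_{n+1}-x_n}\sum_{k>n}\pi_ks_k,
 \qquad q_0=0 .
\]
The sequence $(s_n)$ is strictly increasing with $\sum_n\pi_ns_n=0$. Hence $0<q_n\leq c\eps n^{-2\gamma-3}$ for $n\geq1$. Fix $\eps$ so small that $q_{n-1}+q_n<\pi_n$ for all $n$.

Let $\Q$ give mass $q_n$ to each of $(x_n,x_{n+1})$ and $(x_{n+1},x_n)$, and mass $\pi_n-q_{n-1}-q_n$ to $(x_n,x_n)$. Then $\Q\in\Pi(\mu)$, and its drift at $x_n$ is $-\eta s_n$. Consequently
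\[
 h^\Q(x_n)=-s_n,\qquad I(\Q)=\frac\eta2\sum_n\pi_ns_n^2<\infty .
\]

Let $\psi$ be a primitive of $x\mapsto\eps\bigl((x^+)^{\gamma/(\gamma+2)}-\sum_k\pi_kk^\gamma\bigr)$. It is convex and $\psi'(x_n)=s_n$. The function $B_\psi(x,y)=\psi(y)-\psi(x)-\psi'(x)(y-x)\geq0$ satisfies
\[
 B_\psi(x_n,x_{n+1})+B_\psi(x_{n+1},x_n)=(s_{n+1}-s_n)(x_{n+1}-x_n)\leq c_2n^{2\gamma}
\]
for some constant $c_2$. Define
\[
 g(x)=c_2|x|^{2\gamma/(\gamma+2)},\qquad\Phi(x,y)=\min\{B_\psi(x,y),g(x),g(y)\}.
\]
By \eqref{eq:gamma}, $g\in L^r(\mu_0)$. The claim is continuous, and it has linear growth when $\gamma=2$. It equals $B_\psi$ on the support of $\Q$. Therefore
\[
 \E_\Q[\Phi]=\eta\sum_n(s_{n+1}-s_n)\sum_{k>n}\pi_ks_k=\eta\sum_k\pi_ks_k(s_k-s_1)=2I(\Q),
\]
and the primal objective at $\Q$ equals $I(\Q)$.

To see that $\Q$ is optimal, let $\psi_M$ equal $\psi$ on $(-\infty,M]$ and follow the tangent at $M$ afterwards. Put $g_M=g\one_{(M,\infty)}$. Then $\Phi(x,y)\leq B_{\psi_M}(x,y)+g_M(x)+g_M(y)$. So
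\[
 H=-\psi_M',\qquad\varphi_0=-\psi_M+\tfrac\eta2(\psi_M')^2+g_M,\qquad\varphi_1=\psi_M+g_M
\]
is a superhedge. Its cost tends to $I(\Q)$ as $M\to\infty$. Hence $D(\Phi)=I(\Q)$ and $\Q$ is optimal.

Suppose that $(\varphi,H)$ is an optimal superhedge. By Proposition~\ref{prop:gap}, $H(x_n)=-s_n$, and the hedge replicates $\Phi$ at $(x_n,x_n)$ and at $(x_n,x_{n+1})$. Subtracting these two equalities gives
\[
 \varphi_1(x_{n+1})-\varphi_1(x_n)=\psi(x_{n+1})-\psi(x_n).
\]
Since $\psi(x_n)$ grows like $n^{2\gamma+2}$, we get $\sum_n\pi_n\varphi_1(x_n)=\infty$. This contradicts the integrability of $\varphi_1$.

(ii) Choose $\gamma\in(p-1,1)$. For $n\geq1$ let $y_n=2^n$, $s_n=2^{\gamma n}$ and $x_n=y_n+\eta s_n$, and let $\pi_n$ be probability weights proportional to $2^{-(1+\gamma)n}$. The laws $\mu_0=\sum_n\pi_n\delta_{x_n}$ and $\mu_1=\sum_n\pi_n\delta_{y_n}$ belong to $\Pc_p(\R_+)$. Define $s\in L^2(\mu_0)$ by $s(x_n)=s_n$. The monotone coupling $\Q$ has drift $-\eta s$, so $D(0)$ is finite.

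Let $b\in L^2(\mu_0)$ be the drift of another coupling. Since $s$ is increasing, (T6) gives
\[
 \int\min\{s,M\}\,b\,d\mu_0\leq-\eta\int\min\{s,M\}\,s\,d\mu_0\qquad\text{for all }M>0 .
\]
Let $M\to\infty$ and apply the Cauchy--Schwarz inequality. We get $\|b\|_{L^2(\mu_0)}\geq\eta\|s\|_{L^2(\mu_0)}$, so $\Q$ is optimal.

By Proposition~\ref{prop:gap}, an optimal superhedge would have $H(x_n)=-s_n$ and zero payoff at $(x_n,y_n)$. Its payoff at $(x_n,y_{n+1})$ is nonnegative, so
\[
 \varphi_1(y_{n+1})-\varphi_1(y_n)\geq s_n(y_{n+1}-y_n)=2^{(1+\gamma)n}.
\]
Then $\varphi_1\notin L^1(\mu_1)$, a contradiction.
\end{proof}

\end{document}
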